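\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbf E}
\newcommand{\te}{\vartheta}
\newcommand{\vp}{\varphi}
\newcommand{\ep}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Drift estimation with unknown measurement errors]{Drift estimation at the parametric rate for equations with additive fractional noise and unknown measurement errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

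\begin{abstract}
We estimate the drift of a dissipative equation driven by an additive fractional Brownian motion with $H>1/2$. The data are taken at a fixed time step and carry centered errors whose law is unknown and may depend on time and on the signal. For exact data, Panloup, Tindel and Varvenne obtained the mean square error $n^{-(2-2H)}$ under an identifiability assumption on the invariant law. We construct a simulation-based estimator with mean square error $O(1/n)$ for finitely dependent errors, and $O((\log n)^C/n)$ for errors with geometrically decaying dependence. Identifiability is reduced to an explicit condition on the drift, which is also necessary for the rate $1/n$. The main step is to show that moments at large lags determine the drift in a stable way.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Fix $H\in(1/2,1)$ and let $B$ be a two-sided fractional Brownian motion (fBm) in $\R^d$. Its coordinates are independent centered Gaussian processes with $\E|B^i_t-B^i_s|^2=|t-s|^{2H}$. We study the equation
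\begin{equation}\label{sde}
Y_t=y_0+\int_0^t b_{\te_0}(Y_s)\,ds+\sigma B_t ,\qquad t\ge0 .
\end{equation}
The index $H$, the invertible matrix $\sigma$ and the family $(b_\te)_{\te\in\Theta}$ are known. The parameter $\te_0$ has to be recovered from one path, measured at a fixed time step.

For a continuously observed path, local asymptotic normality is proved in \cite{LNT}. A least squares estimator for gradient drifts and a vanishing step is studied in \cite{NT}. At a fixed step, the fractional Ornstein--Uhlenbeck process can be handled by moments \cite{HH} or by its Gaussian likelihood \cite{TYZ}. For a nonlinear drift and a fixed step, the reference result is due to Panloup, Tindel and Varvenne \cite[Theorem 2.13]{PTV}. They match the empirical measure of $n$ observations with that of an Euler scheme of step $\gamma$ and length $T$. When the invariant law determines $\te$ in a Lipschitz way, they prove
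\begin{equation}\label{old}
\E|\hat\te-\te_0|^2\le C\Big(n^{-(2-2H)}+\gamma^{2H}+T^{-\frac{2(2-2H)}{2+d}}\Big).
\end{equation}
Haress and Richard \cite{HR} extend the method to unknown $\sigma$ and $H$, without improving the power of $n$. Both bounds are subject to four limitations.

\noindent$\bullet$ The observations must be exact. Measurement errors change the limit of the empirical measure.

\noindent$\bullet$ The rate is slower than $1/n$, and its exponent tends to $0$ as $H\to1$.

\noindent$\bullet$ Identifiability is a hypothesis on the stationary law. Its quantitative form is verified there only for Ornstein--Uhlenbeck processes and their small perturbations.

\noindent$\bullet$ The drift must be contractive everywhere. (Variance bounds for drifts with a small repulsive part are obtained in \cite{ANPS}, for density estimation.)

Our main purpose is to remove the first limitation without modelling the errors. No likelihood is then available, and the marginal law of the data no longer identifies that of $Y$. Theorem \ref{main} shows that the rate $1/n$ can nevertheless be reached. It does not assume that the stationary law is identifiable. It applies to contractive drifts in every dimension, to drifts that contract only at large distances in dimension one, and to the latter in higher dimension under a rank condition.

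The proof has two parts. First, centered errors have little effect on the means of products of observations taken far apart in time. By long memory these means have expansions in powers of the lags. We prove that the coefficients determine the response of the system to every deterministic force, and hence the drift. Second, the slow fluctuations of the empirical moments are those which a small constant force would produce. We cancel them by comparing the data with signed mixtures of models subject to such forces.

Several ingredients are borrowed. The use of higher moments in errors-in-variables problems is classical, see \cite{Re}, and so is the method of simulated moments \cite{DS}. Proposition \ref{reduction} is a reduction principle in the spirit of \cite{DT,HoH}. Lemma \ref{contr} follows the approach of Hairer and Mattingly \cite{HM1,HM2} to Harris' theorem. The expansion at large lags is modelled on the operator expansions of field theory. Lemma \ref{dither} uses stabilization by dither \cite{ZS}.

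\section{Main results}

We first fix the notation and the assumptions, then define the estimator and state the bounds.

\subsection{Notation}
Set
\[
\Delta=1-H,\qquad J=\lfloor 1/(2\Delta)\rfloor,\qquad\text{so that}\quad 2\Delta J\le1<2\Delta(J+1).
\]
By self-similarity we take the observation step equal to $1$. The letters $\alpha,\beta$ denote multi-indices in $\N^d$, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$. The constants $C,c>0$ may change from line to line, also in exponents.

For $a\in\R^d$, let $\bar Y^{\te,a}$ be the stationary solution with drift $b_\te+\sigma a$, see \cite{Ha}. We only use its moments, which we define as the limits of the moments of the solution started at time $-L\to-\infty$. Section \ref{prelim} shows that these limits exist and are smooth in $a$.

\subsection{Assumptions}
The first two hypotheses are those of \cite{PTV}, except that we take $\Theta$ to be a convex body.

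\smallskip\noindent$(\mathbf H_0)$: $\Theta\subset\R^q$ is compact and convex, with nonempty interior.

\smallskip\noindent$(\mathbf C_w)$: The map $(x,\te)\mapsto b_\te(x)$ is $\mathcal C^1$, and for some $c_0,c_2>0$, $c_1\ge0$, $r\ge1$,
\begin{gather*}
\langle b_\te(x)-b_\te(y),x-y\rangle\le c_1-c_0|x-y|^2,\qquad |b_\te(x)-b_\te(y)|\le c_2|x-y|,\\
|\partial_\te b_\te(x)|\le C(1+|x|)^r .
\end{gather*}
The case $c_1=0$, which is required for \eqref{old}, is called $(\mathbf C_s)$. Our identifiability condition involves only the coefficients.

\smallskip\noindent$(\mathbf I)$: The map $\te\mapsto b_\te$ is injective. For every $\te\in\Theta$ and $v\in\R^q\setminus\{0\}$, the function $x\mapsto\partial_\te b_\te(x)v$ is not constant.

\smallskip
The measured quantity is $\vp(Y_k)$, where $\vp:\R^d\to\R^{d'}$ is a known Lipschitz map whose first $d$ coordinates are those of $x$. The main case is $\vp(x)=x$.

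\smallskip\noindent$(\mathbf R)$: For every $\te\in\Theta$, the matrix $\chi_\te=\partial_a\E\vp(\bar Y_0^{\te,a})|_{a=0}$ has rank $d$.

\begin{proposition}\label{rank}
Assume $(\mathbf H_0)$ and $(\mathbf C_w)$. If $(\mathbf C_s)$ holds, or if $d=1$, then $(\mathbf R)$ holds with $\vp(x)=x$. In all cases $(\mathbf R)$ holds with $\vp(x)=(x,b_{\te_1}(x),\dots,b_{\te_k}(x))$ for suitable $\te_1,\dots,\te_k$.
\end{proposition}

Thus $(\mathbf R)$ is automatic in the setting of \eqref{old}. It is also no restriction when $Y_k$ is observed exactly, since $\vp$ can then be chosen freely.

\subsection{Statistical setting and construction of the estimator}
We observe
\[
O_k=\vp(Y_k)+\xi_k,\qquad 1\le k\le 2n .
\]
Let $\mathcal F_k$ be generated by the whole path $Y$ and by the $\xi_i$ with $1\le i\le k$. Given an integer $M\ge1$ and a sequence $\varrho$, the only assumption on the errors is

\smallskip\noindent$(\mathbf N_\varrho)$: $\ \|\E[\xi_k\,|\,\mathcal F_{k-j}]\|_{2M+2}\le\varrho(j)$ for all $k\ge1$ and $j\ge0$.

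\smallskip
For $j=0$ this is a moment bound. If the errors are independent and centered given $Y$, one can take $\varrho(j)=0$ for $j\ge1$. This includes additive, multiplicative and heteroscedastic errors, and randomized rounding. Stable autoregressive errors give a geometric $\varrho$.

Fix an integer lag $R$ with $MR\le n$. For $o_0,\dots,o_M\in\R^{d'}$ let $\Psi(o_0,\dots,o_M)=\bigotimes_{i=0}^M(1,o_i)$. The entries of this tensor are the products containing at most one coordinate of each $o_i$. Set
\[
\hat m_n=\frac1n\sum_{k=1}^n\Psi\big((O_{k+iR})_{0\le i\le M}\big),\qquad
m_R(\te,a)=\E\,\Psi\big((\vp(\bar Y^{\te,a}_{iR}))_{0\le i\le M}\big).
\]
We write $\partial^\alpha m_R(\te)$ for $\partial_a^\alpha m_R(\te,0)$, and $m_R(\te)$ when $\alpha=0$.

To approximate $m_R$, simulate $N$ independent fBm paths. With each of them, run the Euler scheme with drift $b_\te+\sigma a$ and step $\gamma$, where $1/\gamma\in\N$, starting from $0$ at an integer time $-T$. Let $\tilde m(\te,a)$ be the resulting sample mean of $\Psi$. The same paths may be used for all $(\te,a)$. Let $\Theta_\delta\subset\Theta$ be a $\delta$-net with at most $C\delta^{-q}$ points, and put
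\[
\ep=n^{-\frac1{2J+2}},\qquad
\mathcal W=\Big\{(w_\beta)_{|\beta|\le J}:\ \sum_\beta w_\beta=1,\ \sum_\beta|w_\beta|\le2\Big\}.
\]
The estimator $\hat\te$ is the first component of a measurable choice of
\begin{equation}\label{est}
(\hat\te,\hat w)\in\operatorname*{argmin}_{\te\in\Theta_\delta,\ w\in\mathcal W}
\Big|\hat m_n-\sum_{|\beta|\le J}w_\beta\,\tilde m(\te,\ep\beta)\Big| .
\end{equation}
For each $\te$, the minimization in $w$ is a convex problem of fixed dimension.

\subsection{Rate of convergence}

\begin{theorem}\label{main}
Assume $(\mathbf H_0)$, $(\mathbf C_w)$, $(\mathbf I)$ and $(\mathbf R)$. There are $M_0$, $R_0$ and $\gamma_0>0$ with the following property. Let $M\ge M_0$, $R\ge R_0$, $n\ge MR$, $\gamma\le\gamma_0$, $\delta\le1$ and $N,T\ge1$. Then, for all $\te_0\in\Theta$ and all errors satisfying $(\mathbf N_\varrho)$,
\begin{equation}\label{bound}
\E|\hat\te-\te_0|^2\le CR^C\Big(\frac1n+\varrho(R)^2+\gamma^{2H}+\delta^2+e^{-cT}+\frac{\log^{M+2}(2/\delta)}N\Big).
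\end{equation}
The constants depend only on the model, $M$ and $\varrho(0)$.
\end{theorem}

The last four terms are $O(1/n)$ when $\gamma=\delta=1/n$, $T=\lceil\log^2n\rceil$ and $N=n^2$. Taking $R$ fixed and large, or $R=\lceil\log^2n\rceil$, gives the next statement. The simulation cost is polynomial in $n$.

\begin{corollary}\label{cor}
Under the same assumptions, the following bounds hold uniformly in $\te_0$ and in the errors satisfying $(\mathbf N_\varrho)$.

\noindent(i) If $\varrho(j)=0$ for large $j$, then $\E|\hat\te-\te_0|^2=O(1/n)$.

\noindent(ii) If $\varrho$ decays geometrically, then $\E|\hat\te-\te_0|^2=O((\log n)^C/n)$.
\end{corollary}

The following result takes the place of the identifiability hypotheses of \cite{PTV}.

\begin{theorem}\label{ident}
Assume $(\mathbf H_0)$, $(\mathbf C_w)$, $(\mathbf I)$ and $(\mathbf R)$. There are $M_0,R_0,W,c>0$ such that
\[
\Big|m_R(\te')-m_R(\te)-\sum_{1\le|\alpha|\le J}A_\alpha\,\partial^\alpha m_R(\te)\Big|\ge cR^{-W}\big(|\te'-\te|+|A|\big)
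\]
for all $M\ge M_0$, $R\ge R_0$, $\te,\te'\in\Theta$ and all real families $A=(A_\alpha)$ with $|A|\le c$.
\end{theorem}

For slightly smoother drifts, neither the rate in Corollary \ref{cor}(i) nor Condition $(\mathbf I)$ can be improved.

\begin{theorem}\label{lower}
Assume $(\mathbf H_0)$, $(\mathbf C_w)$ and $|\partial_\te b_\te(x)-\partial_\te b_\te(y)|\le C|x-y|(1+|x|+|y|)^r$. Let $\mathcal R_n=\inf_{\hat\te}\sup_{\te}\E_\te|\hat\te-\te|^2$, the infimum being over all estimators based on $(Y_t)_{t\le2n}$. Then $\liminf n\mathcal R_n>0$. If $(\mathbf I)$ fails, then $n\mathcal R_n\to\infty$.
\end{theorem}

\begin{remark}
The results apply to the two-dimensional example of \cite[Section 7]{PTV}. They also apply in dimension one to $b_\te(x)=-\te_1x+\te_2\tanh x$ with $\te_1>0$, which includes double wells of any depth.
\end{remark}

\begin{remark}
Corollary \ref{cor}(ii) is false for Brownian noise. Indeed, let $Y$ and $\xi$ be independent Ornstein--Uhlenbeck processes started at $0$, with different rates. Exchanging the rates leaves the law of $Y+\xi$ unchanged.
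\end{remark}

\begin{remark}
We do not treat $H\le1/2$, where the bound of \cite{PTV} for exact data already contains $1/n$. The numbers $M_0$, $R_0$ and $W$ come from a compactness argument and are not explicit. We make no claim about the best power of $\log n$.
\end{remark}

\section{Preliminary results}\label{prelim}

From now on $(\mathbf H_0)$ and $(\mathbf C_w)$ are in force. We show that conditional means of the solution are almost local functions of the noise, and deduce an expansion of the moments at large lags.

\subsection{A conditional Markov structure}
Let $K(t)=H(2H-1)|t|^{-2\Delta}$. For bounded $u$ of compact support, $B(u)=\int u\cdot dB$ has variance
\[
\iint u(s)\cdot u(t)K(t-s)\,ds\,dt=c_H\int|\hat u(\omega)|^2|\omega|^{1-2H}d\omega .
\]
Put $\|h\|_*^2=\int|\hat h(\omega)|^2|\omega|^{2H-1}d\omega$. The Cauchy--Schwarz and H\"older inequalities give
\begin{equation}\label{dual}
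\Big|\int u\cdot h\Big|\le C\|B(u)\|_2\|h\|_*,\qquad \|h\|_*\le C\|h\|_{L^2}^{3/2-H}\|h'\|_{L^2}^{H-1/2}.
\end{equation}
Fix $\tau\in(0,1)$ with $c_2\tau e^{c_2}(1+e^{c_2})\le1/2$. Let $\psi$ be a smooth probability density supported in $(-\tau,0)$, and $\psi_k=\psi(\cdot-k)$. Taking $h=\sum v_k\psi_k$ in \eqref{dual} shows that $s_0^2\sum_k|\int u\psi_k|^2\le\frac12\|B(u)\|_2^2$ for some $s_0>0$. On an enlarged space we can therefore write
\[
dB_t=dX_t+\sum_{k\in\mathbb Z}G_k\psi_k(t)\,dt .
\]
Here the $G_k$ are independent $\mathcal N(0,s_0^2I)$ vectors, and $X$ is a continuous centered Gaussian process independent of them, with
$\frac12\|B(u)\|_2^2\le\|X(u)\|_2^2\le\|B(u)\|_2^2$.
The law of the increments of $X$ is invariant under the integer shifts $S_k$. Between distinct blocks $[k-1,k]$, these increments have the same covariance as those of $B$.

Let $\pi=(\te,a,\gamma)$, with $|a|\le J$ and $\gamma\le\gamma_0:=c_0/c_2^2$. We denote by $y$ the continuous-time Euler scheme with drift $b_\te+\sigma a$, step $\gamma$ and noise $\sigma B$. The value $\gamma=0$ stands for the exact solution. Then $y_k=\Phi_k^\pi(y_{k-1},G_k)$, where the map $\Phi_k^\pi$ depends on the increments of $X$ on $[k-1,k]$. Given $X$, the sequence $(y_k)$ is a Markov chain with kernels $\mathsf P_kf(x)=\E[f(\Phi_k^\pi(x,G_k))|X]$. The next two lemmas are proved in the Appendix.

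\begin{lemma}\label{contr}
There are $\eta_0,\eta_1>0$ and $\lambda<1$, independent of $\pi$, of $k$ and of the continuous path $X$, with the following property. Let $[f]_0$ and $[f]_1$ be the Lipschitz seminorms for the distances
\[
\rho_0(x,x')=\mathbf 1_{x\ne x'}(1+\eta_0|x-x'|),\qquad \rho_1(x,x')=\rho_0(x,x')\wedge\eta_1|x-x'|.
\]
Then $[\mathsf P_kf]_i\le\lambda[f]_i$ for $i=0,1$. Moreover, $\mathsf P_k(x,\cdot)$ has full support.
\end{lemma}

The distance $\rho_1$ is equivalent to the Euclidean one. By backward induction, if $f(y_k,\dots,y_l)$ is $\Lambda_j$-Lipschitz in $y_j$, then
\begin{equation}\label{multi}
\Lip\big(x\mapsto\E[f\,|\,X,y_k=x]\big)\le C\sum_{j\ge k}\lambda^{j-k}\Lambda_j .
\end{equation}

A \emph{product} is a functional $f(y)=\prod_{i=0}^mf_i(y_{k_i})$, with integers $k_0<\dots<k_m$ and Lipschitz $f_i$. Constants will depend on $f$ only through $m$ and $\max_i(|f_i(0)|+\Lip f_i)$. A \emph{reset} at the integer $t$ means that the block $[t,t+1]$ is started from $0$ instead of $y_t$. Finally, set
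\begin{gather*}
d(\pi,\pi')=|\te-\te'|+|a-a'|+\mathbf 1_{\gamma\ne\gamma'}(\gamma^H+\gamma'^H),\\
\tn F_p=\sup_\pi\|F_\pi\|_p+\sup_{\pi\ne\pi'}\|F_\pi-F_{\pi'}\|_p/d(\pi,\pi').
\end{gather*}

\begin{lemma}\label{local}
Let $f$ be a product and $1\le p<\infty$.

\noindent(i) Start $y$ from $0$ or $y_0$ at any time before $t$. Then $\|y_s\|_p\le C\sqrt p$ for all $s$, with $C$ independent of $p$. If $k_0\ge t+D$, a reset at $t$ changes $\E[f(y)\,|\,X,(G_k)_{k\le t}]$ by at most $Ce^{-cD}$ in $L^p$.

\noindent(ii) Start $y$ from $0$ at the integer time $-L$, allow any resets, and suppose that all $k_i\in(-L,L]$. Then $F=\E[f(y)|X]$ satisfies $\tn F_p\le CL^C$. If $D\le2L$ and no $k_i$ lies in $(t,t+D)$, an additional reset at $t$ changes $F$ by at most $CL^Ce^{-cD}$ in the norm $\tn\cdot_p$.

\noindent(iii) For exact solutions, these bounds persist when a continuous deterministic path $w$ is added to $B$, with constants depending on $w$ only through a bound on $\sup|w|$.
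\end{lemma}

For a product with times in $[0,\ell]$, let $F^L=\E[f(y)|X]$, where $y$ starts from $0$ at time $-L$. Part (ii) gives
\begin{equation}\label{tele}
\tn{F^1}_p\le C(1+\ell)^C,\qquad \tn{F^{L+1}-F^L}_p\le C(1+\ell)^Ce^{-cL}.
\end{equation}
By (i), the limit of $F^L$ is unchanged if $L$ runs through real values.

\subsection{Response to a deterministic force}\label{resp}
We use standard facts on Wick products and Cameron--Martin shifts \cite{Ja}. Let $\mathcal G_L$ be generated by the increments of $X$ on $[-L,L]$, and let $h$ be locally Lipschitz. By \eqref{dual}, the Gaussian space of these increments contains a variable $Z_h$ such that $\E[Z_hX(u)]=\int u\cdot h$ for $u$ supported in $[-L,L]$. Its norm $|h|_L=\|Z_h\|_2$ is at most $C\|\tilde h\|_*$, for any $\tilde h$ equal to $h$ on $[-L,L]$. A cutoff at scale $L$ gives
\begin{equation}\label{hL}
|h|_L\le CL^\Delta\sup_{[-L,L]}\big(|h|+L|h'|\big).
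\end{equation}
For $F\in L^2(\mathcal G_L)$ put $D^jF(h_1,\dots,h_j)=\E[F\,{:}Z_{h_1}\cdots Z_{h_j}{:}]$. Then
\begin{equation}\label{CM}
\E F\big(X+{\textstyle\int}h\big)=\sum_{j\ge0}\frac{D^jF(h,\dots,h)}{j!},\qquad
|D^jF(h_1,\dots,h_j)|\le\sqrt{j!}\,\|F\|_2\prod_i|h_i|_L .
\end{equation}
Adding $\sigma a$ to the drift amounts to taking $h\equiv a$. Hence $\partial_a^\alpha D^jF^L$ is $D^{j+|\alpha|}F^L$ with $|\alpha|$ constant arguments. By \eqref{tele}--\eqref{CM}, the function $m_R$ is well defined and smooth in $a$. For each $\alpha$ and for $|a|\le J$,
\begin{equation}\label{mR}
|\partial_a^\alpha m_R(\te,a)|\le CR^C,\qquad|\partial_a^\alpha m_R(\te,a)-\partial_a^\alpha m_R(\te',a)|\le CR^C|\te-\te'|.
\end{equation}

Now let $\gamma=0$ and $F^L=\E[f(y_0)|X]$, with $f$ Lipschitz and $y_0$ the value of $y$ at time $0$. Define the \emph{response forms} $T_j[f]=\lim_LD^jF^L$. They involve only the restrictions of the $h_i$ to $(-\infty,0]$. For $\kappa_j>0$ small, \eqref{tele}--\eqref{CM} show that $T_j[f]$ is a bounded multilinear form, Lipschitz in $(\te,a)$, on the separable Banach space
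\[
E_j=\big\{h\in\mathcal C^1((-\infty,0];\mathbb C^d):\ e^{\kappa_js}(|h(s)|+|h'(s)|)\to0\text{ as }s\to-\infty\big\}
\]
with its weighted supremum norm. Write $\mathsf e_\zeta(s)=e^{\zeta s}$. The map $\zeta\mapsto v\mathsf e_\zeta\in E_j$ is holomorphic for $\operatorname{Re}\zeta>-\kappa_j$. Analytic continuation and Fourier inversion yield the following fact.
\begin{equation}\label{cont}
\parbox{0.82\textwidth}{If a bounded multilinear form on $E_j$ vanishes on the arguments $v_i\mathsf e_{\zeta_i}$, for all vectors $v_i$ and all small $\zeta_i$, then it vanishes on arguments in $\mathcal C_c^\infty(\R)$.}
\end{equation}

\subsection{Moments at large lags}
Introduce variables $z=(z_p)_{p\ge0}$, $z_p\in\R^d$, and the formal force $h_z(s)=\sum_pz_ps^p/p!$. Each coordinate of $z_p$ has \emph{weight} $p+\Delta$. Only finitely many monomials have weight below a given bound. Define the formal series
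\[
\mathcal JF(z)=\sum_j\frac{D^jF(h_z,\dots,h_z)}{j!},\qquad P_{\te,a}(z)=\sum_j\frac{T_j[\vp](h_z,\dots,h_z)}{j!}.
\]
Note that $\partial_aP_{\te,a}=\nabla_{z_0}P_{\te,a}$ and $\nabla_{z_0}P_{\te,0}(0)=\chi_\te$. For scalar series $P_0,\dots,P_m$ and distinct reals $t_0,\dots,t_m$, define the \emph{bracket}
\begin{gather*}
\langle P_0,\dots,P_m\rangle_\alpha(t)=\Big(\sum_i\nabla_{z_0^i}\Big)^\alpha\exp\Big(\sum_{i<l}\mathcal K_{il}\Big)\prod_iP_i(z^i)\Big|_{z=0},\\
\mathcal K_{il}=\sum_{p,p'\ge0}(-1)^{p'}K^{(p+p')}(t_i-t_l)\,\nabla_{z^i_p}\cdot\nabla_{z^l_{p'}} .
\end{gather*}
The index $\alpha=0$ is omitted. A bracket is a formal sum of terms which are homogeneous in $t$ of degrees $-\omega$, with $\omega\in2\Delta\N+\N$. We call $\omega$ the \emph{exponent}. For $\alpha=0$, the bracket is the sum over all complete pairings of variables belonging to different entries. Monomials of total weight $\omega$ then contribute to the exponent $\omega$.

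\begin{lemma}\label{diagram}
Let $F_0,\dots,F_m$ be $\mathcal G_L$-measurable with all moments finite. Let the integers $t_i$ be at mutual distances at least $R$, where $L/R\le c$. Then
\[
\partial_a^\alpha\,\E\Big[\prod_i(F_i\circ S_{t_i})\big(X+{\textstyle\int}a\big)\Big]\Big|_{a=0}=\langle\mathcal JF_0,\dots,\mathcal JF_m\rangle_\alpha(t).
\]
The series converges absolutely. Its terms of exponent at least $W$ contribute at most $CL^{|\alpha|\Delta}(L/R)^W\prod_i\|F_i\|_2$.
\end{lemma}

\begin{proof}
We have $|K^{(p)}(t)|\le Cp!\,|t|^{-p-2\Delta}$, and $|s^p/p!|_L\le C2^pL^{p+\Delta}/p!$ by \eqref{hL}. So in the bound \eqref{CM}, the term $(p,p')$ of $\mathcal K_{il}$ produces a factor at most $C(4L/R)^{p+p'+2\Delta}$. In the $k$-th term of the exponential, the factorials contribute at most $\sqrt{(2k+|\alpha|)!}/k!\le C3^k$. The resulting majorant series converges when $L/R$ equals a small constant $c$. Its terms of exponent $\omega$ are proportional to $(L/R)^\omega$, which gives the tail bound.

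Both sides are thus multilinear and continuous on $L^{2m+2}(\mathcal G_L)$. It suffices to consider $F_i={:}e^{X(u_i)}{:}$ with step functions $u_i$, since these variables span a dense subspace. Then $\mathcal JF_i=\exp\int u_i\cdot h_z$, and the expectation on the left equals
\[
\exp\Big(\sum_ia\cdot\int u_i+\sum_{i<l}\iint u_i(s)\cdot u_l(s')K(t_i-t_l+s-s')\,ds\,ds'\Big).
\]
The Taylor expansion of $K$ at $t_i-t_l$ gives the identity.
\end{proof}

\begin{proposition}\label{expansion}
Fix distinct $t_0,\dots,t_m\in\N$ and coordinates $i_0,\dots,i_m$. Let $\Gamma_\omega(\te,a)$ be the term of exponent $\omega$ in $\langle P_{\te,a}^{i_0},\dots,P_{\te,a}^{i_m}\rangle(t)$. For every $\alpha$ and $W$, as the integer $R$ tends to infinity,
\[
\partial_a^\alpha\,\E\prod_{l=0}^m\vp^{i_l}(\bar Y_{Rt_l}^{\te,a})\Big|_{a=0}=\sum_{\omega\le W}\partial_a^\alpha\Gamma_\omega(\te,0)R^{-\omega}+o(R^{-W})
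\]
in the space of bounded Lipschitz functions of $\te$.
\end{proposition}

\begin{proof}
Let $L=\lfloor R^\eta\rfloor$, with $\eta\in(0,1)$ to be chosen. Start the solution at time $-CR$ and insert resets at the times $Rt_l-L$. By Lemma \ref{local} and \eqref{CM}, this changes the left side by $O(R^Ce^{-cL})$. Given $X$, the factors are now independent. The conditional mean of their product is therefore $\prod_lF_l^L\circ S_{Rt_l}$, where $F^L_l=\E[\vp^{i_l}(y_0)|X]$ and $\sup_L\tn{F_l^L}_2<\infty$.

Apply Lemma \ref{diagram}. In the finitely many terms of exponent at most $W$, replacing $D^jF_l^L$ by its limit costs $O(e^{-cL})$. The remaining terms contribute $O(L^{|\alpha|\Delta}(L/R)^{W'})$, where $W'$ is the first exponent larger than $W$. This is $o(R^{-W})$ for small $\eta$. By multilinearity, all these bounds also hold for difference quotients in $\te$.
\end{proof}

\section{Rate of convergence: proof of Theorem \ref{main}}

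In this section we admit Theorem \ref{ident}, which is proved in Section \ref{sec:ident}. We bound in turn the fluctuations of the signal, the effect of the errors and the simulation error.

\subsection{Fluctuations of the signal}
Let $\bar m_n$ be defined as $\hat m_n$, with $\vp(Y_k)$ in place of $O_k$. Put
\[
\mathsf H_\alpha=\frac{{:}(X_1-X_0)^\alpha{:}}{\alpha!},\qquad A_{n,\alpha}=\frac1n\sum_{k=1}^n\mathsf H_\alpha\circ S_k .
\]
The covariance of the summands at lag $t$ is $O(t^{-2\Delta|\alpha|})$. Hence
\begin{equation}\label{An}
\|A_{n,\alpha}\|_2\le Cn^{-|\alpha|\Delta}\sqrt{\log 2n},\qquad 1\le|\alpha|\le J.
\end{equation}

\begin{proposition}\label{reduction}
We have $\big\|\bar m_n-\sum_{|\alpha|\le J}A_{n,\alpha}\,\partial^\alpha m_R(\te_0)\big\|_2\le CR^Cn^{-1/2}$.
\end{proposition}

\begin{proof}
Consider one entry. It is the average of $f_k=f(Y_{k+\cdot})$ for a product $f$ with times in $[0,MR]$. For $l>k+MR$, apply Lemma \ref{local}(i) to $f_l$, with a reset at $k+MR$. After the reset, $f_l$ is independent of $f_k$ given $X$. Thus
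$\E|\operatorname{Cov}(f_k,f_l|X)|\le Ce^{-c(l-k-MR)}$,
and replacing each $f_k$ by $\E[f_k|X]$ changes the average by $O(\sqrt{R/n})$ in $L^2$. With a reset at $0$, the same lemma gives $\|\E[f_k|X]-F\circ S_k\|_2\le Ce^{-ck}$, where $F=\lim F^L$.

For $L\ge MR$ set
\[
V^L=F^L-\sum_{|\alpha|\le J}\big(\nabla_{z_0}^\alpha\mathcal JF^L\big)(0)\,\mathsf H_\alpha,\qquad V=\lim_LV^L .
\]
It remains to bound the average of the $V\circ S_k$. By \eqref{tele}--\eqref{CM}, $\|V^L\|_2\le CR^C$ and $\|V-V^L\|_2\le CR^Ce^{-cL}$. Since $\E\,\mathsf H_\alpha(X+\int a)=a^\alpha/\alpha!$, all derivatives of $\mathcal JV^L$ in $z_0$ of order at most $J$ vanish at $0$. So every nonzero term of $\langle\mathcal JV^L,\mathcal JV^L\rangle$ has exponent at least
\[
W_1=\min\{2\Delta+1,\ 2\Delta(J+1)\}>1 .
\]
Choose $\eta>0$ with $(1-\eta)W_1>1$. For $t\ge CR^{1/\eta}$, Lemma \ref{diagram} with $L=\lfloor t^\eta\rfloor$ gives
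\[
|\E[V\cdot V\circ S_t]|\le CR^Ct^{-(1-\eta)W_1}.
\]
For smaller $t$ we use the bound $CR^C$. Hence $\sum_{t\ge0}|\E[V\cdot V\circ S_t]|\le CR^C$, which proves the claim.
\end{proof}

\subsection{Measurement and simulation errors}

\begin{lemma}\label{errors}
We have $\|\hat m_n-\bar m_n\|_2\le C\big(\sqrt{R/n}+\varrho(R)\big)$ and
\[
\Big\|\max_{\te\in\Theta_\delta,\,|\beta|\le J}|(\tilde m-m_R)(\te,\ep\beta)|\Big\|_2\le CR^C(\gamma^H+e^{-cT})+C\sqrt{\log^{M+2}(2/\delta)/N}.
\]
\end{lemma}

\begin{proof}
Replace the factors $O$ by $\vp(Y)$ one at a time, starting with the latest. Each entry of $\hat m_n-\bar m_n$ becomes a sum of at most $M+1$ averages of terms $Z_k\xi_k^i$. Here $Z_k$ is $\mathcal F_{k-R}$-measurable, and is a product of at most $M$ factors bounded in $L^{2M+2}$. The variables $Z_k(\xi^i_k-\E[\xi^i_k|\mathcal F_{k-R}])$ are bounded in $L^2$ and orthogonal at lags at least $R$. Also $\|Z_k\E[\xi_k^i|\mathcal F_{k-R}]\|_2\le C\varrho(R)$. This proves the first bound.

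By \eqref{tele}, the bias of $\tilde m$ is at most $CR^C(\gamma^H+e^{-cT})$. For $p\ge2$, Lemma \ref{local}(i) and the Marcinkiewicz--Zygmund inequality give $\|\tilde m-\E\tilde m\|_p\le Cp^{(M+2)/2}N^{-1/2}$ at each point. Taking the maximum over $C\delta^{-q}$ points costs a factor $(C\delta^{-q})^{1/p}$. Choose $p=2+\log(1/\delta)$.
\end{proof}

\subsection{Conclusion}
For a family $w=(w_\beta)_{|\beta|\le J}$ and $|\alpha|\le J$, put $A_\alpha(w)=\sum_\beta w_\beta(\ep\beta)^\alpha/\alpha!$. If $w\in\mathcal W$, then $A_0(w)=1$ and $|A_\alpha(w)|\le C\ep$ for $\alpha\ne0$. Since $\ep^{J+1}=n^{-1/2}$, Taylor's formula and \eqref{mR} give
\begin{equation}\label{taylor}
\Big|\sum_\beta w_\beta m_R(\te,\ep\beta)-\sum_{|\alpha|\le J}A_\alpha(w)\partial^\alpha m_R(\te)\Big|\le CR^Cn^{-1/2},\qquad w\in\mathcal W.
\end{equation}

A polynomial of degree at most $J$ is determined by its values on $\{|\beta|\le J\}$. Hence there is a unique $w^*$ with $A_\alpha(w^*)=A_{n,\alpha}$ for all $|\alpha|\le J$. It has total mass $1$, and
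\[
\sum_\beta|w^*_\beta-\mathbf 1_{\beta=0}|\le C\max_{1\le|\alpha|\le J}\ep^{-|\alpha|}|A_{n,\alpha}| .
\]
As $\Delta>1/(2J+2)$, the right side is $O(n^{-c})$ in $L^2$ by \eqref{An}. By hypercontractivity the same holds in every $L^p$, with the same $c$. Thus $\mathbf P(w^*\notin\mathcal W)\le C/n$, and this event contributes $O(1/n)$ to the risk.

Suppose that $w^*\in\mathcal W$. In \eqref{est}, compare $(\hat\te,\hat w)$ with the pair formed by a point of $\Theta_\delta$ nearest to $\te_0$ and by $w^*$. By \eqref{mR} and \eqref{taylor},
\[
\Big|\sum_{|\alpha|\le J}A_\alpha(\hat w)\partial^\alpha m_R(\hat\te)-\sum_{|\alpha|\le J}A_\alpha(w^*)\partial^\alpha m_R(\te_0)\Big|\le C\mathcal E,
\]
where
\[
\mathcal E=\Big|\hat m_n-\sum_{|\alpha|\le J}A_{n,\alpha}\partial^\alpha m_R(\te_0)\Big|+\max_{\te,\beta}|(\tilde m-m_R)(\te,\ep\beta)|+R^C(\delta+n^{-1/2}).
\]
In the terms with $\alpha\neq0$, replacing $\hat\te$ by $\te_0$ costs at most $CR^C\ep|\hat\te-\te_0|$. If $\ep R^{C+W}$ is below a small constant, Theorem \ref{ident} applies with $A=A(w^*)-A(\hat w)$ and absorbs this cost. We get $|\hat\te-\te_0|\le CR^W\mathcal E$. Proposition \ref{reduction} and Lemma \ref{errors} then give \eqref{bound}. Otherwise $1/n=\ep^{2J+2}\ge cR^{-C}$, and \eqref{bound} holds because $\Theta$ is bounded. \qed

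\section{Identifiability}\label{sec:ident}

We show that the brackets determine the response forms up to a linear filter, that causality forces this filter to be trivial, and that the response forms determine the drift.

\subsection{Series with the same brackets}
A formal $d\times d$ matrix series $U(\zeta)=\sum_{k\ge0}U_k\zeta^k$ acts on the variables by $(Uz)_p=\sum_kU_kz_{p+k}$. We call $U$ \emph{all-pass} if $U(\zeta)U(-\zeta)^\top=I$. In that case the pairing of $(Uz)_p$ with $(Uz)_{p'}$ is
\[
\sum_{k,k'}U_kU_{k'}^\top(-1)^{p'+k'}K^{(p+p'+k+k')}=(-1)^{p'}K^{(p+p')}I .
\]
So the coordinates of $P\circ U$ have the same brackets, with $\alpha=0$, as those of $P$. The next lemma is a converse. To treat first-order variations at the same time, we use a symbol $\iota$ with $\iota^2=0$.

\begin{lemma}\label{rigid}
Let $P$ be an $\R^{d'}$-valued series such that $\chi=\nabla_{z_0}P(0)$ has rank $d$. Let $P'$ be either (a) a real series, or (b) of the form $P+\iota Q$ with $Q$ real. Suppose that the coordinates of $P$ and $P'$ have the same brackets, term by term, at all configurations of distinct integers. Then $P'=P\circ U$ for an all-pass $U$. In case (b), $U=I+\iota V$ with $V(\zeta)+V(-\zeta)^\top=0$.
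\end{lemma}

\begin{proof}
By homogeneity and continuity, the brackets agree at all real configurations. Brackets with one entry give $P(0)=P'(0)$, and we subtract this constant. In case (a), the exponent $2\Delta$ in brackets with two entries gives $\chi'\chi'^\top=\chi\chi^\top$. Hence $\chi'=\chi U_0$ with $U_0$ orthogonal. Replacing $P'$ by $P'\circ U_0^{-1}$, we may assume $\chi'=\chi$ in this case.

Suppose $P'\neq P$. Let $\Pi$ be the part of $P'-P$ of lowest weight $W$, and let $j\ge1$ be the lowest degree occurring in $\Pi$. Expand the difference of the brackets with $j+1$ entries by multilinearity. The exponent $W+j\Delta$ gives, for all $v_0,\dots,v_j\in\R^{d'}$,
\begin{equation}\label{star}
\sum_{i=0}^j\langle v_0\cdot\chi z_0,\dots,v_i\cdot\Pi,\dots,v_j\cdot\chi z_0\rangle(t)=0 .
\end{equation}
In the $i$-th term, each variable of $\Pi$ must be paired with a different linear entry. So only the part $\Pi_j$ of degree $j$ contributes. We have $K^{(p)}(t)=k_pt^{-p}|t|^{-2\Delta}$ with $k_p\ne0$. The $i$-th term is therefore $r_i(t)\prod_{l\ne i}|t_i-t_l|^{-2\Delta}$ with $r_i$ rational, and
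\[
r_0(t)=\sum_{p_1,\dots,p_j}\ \prod_{l=1}^j\Big(\frac{k_{p_l}}{(t_0-t_l)^{p_l}}\ \chi^\top v_l\cdot\nabla_{z_{p_l}}\Big)(v_0\cdot\Pi_j).
\]

Assume $j\ge2$. Fix $t_1,\dots,t_j$ and continue \eqref{star} analytically in $t_0$, starting from large real values. A loop around $t_1$ multiplies the terms $0$ and $1$ by $e^{-4\pi\mathrm i\Delta}\ne1$ and preserves the others. So these two terms add up to zero. A loop around $t_2$ now shows that $r_0=0$. Since $\chi^\top$ is onto, this means $\Pi_j=0$, a contradiction.

Hence $j=1$, $W=k+\Delta$ for an integer $k$, and $\Pi_1=\Lambda z_k$ for a matrix $\Lambda$. Now \eqref{star} reads $\Lambda\chi^\top+(-1)^k\chi\Lambda^\top=0$. Using a left inverse of $\chi$, we find $\Lambda=\chi u$ with $u+(-1)^ku^\top=0$. The series $\exp(-u\zeta^k)$ is all-pass. (In case (a) we have $k\ge1$, and in case (b) the matrix $u$ is a multiple of $\iota$.) Composing $P'$ with it removes $\Pi_1$ and changes nothing else in weight at most $W$. By the preceding paragraph, the new difference has no part of weight at most $W$ at all. We iterate. The successive values of $k$ increase strictly, so the product of the filters converges as a formal series.
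\end{proof}

\subsection{The mean response}
Let $b=b_\te+\sigma a$. Write $T_j=T_j[\mathrm{id}]$, and define the matrix $\widehat T(\zeta)$ by $\widehat T(\zeta)v=T_1(v\mathsf e_\zeta)$.

\begin{lemma}\label{high}
For $\operatorname{Re}\zeta\ge0$ we have $\zeta\widehat T(\zeta)v=\sigma v+T_1[b](v\mathsf e_\zeta)$. Moreover, $\zeta\widehat T(\zeta)\to\sigma$ as $|\zeta|\to\infty$ in this half-plane.
\end{lemma}

\begin{proof}
With an additional force $\sigma h$, the equation gives $\E[y_t-y_0]=\int_0^t(\E b(y_s)+\sigma h_s)\,ds$. Differentiate at $h=0$ in the direction $v\mathsf e_\zeta$, and send the starting time to $-\infty$. Since $B$ has stationary increments, the derivative of $\E f(y_s)$ tends to $e^{\zeta s}T_1[f](v\mathsf e_\zeta)$, uniformly in $s\in[0,1]$. Differentiating at $t=0$ gives the identity.

A force $h$ changes $\Phi_k$ by at most $C\int_{k-1}^k|h|$. So \eqref{multi} gives $|T_1[b](h)|\le C\int_{-\infty}^0e^{cs}|h_s|\,ds$. Thus $T_1[b]$ has an integrable kernel, and the Riemann--Lebesgue lemma concludes.
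\end{proof}

\begin{proof}[Proof of Proposition \ref{rank}]
For $\vp(x)=x$ we have $\chi_\te v=\lim_L\E u_0$, where $\dot u=\nabla b_\te(y)u+\sigma v$ and $u_{-L}=0$. If $d=1$ and $v\ne0$, then $u_0/(\sigma v)\ge e^{-c_2}$. Under $(\mathbf C_s)$, $u$ converges boundedly to a stationary solution. Stationarity of $\E|u_t|^2$ gives $\langle\E u_0,\sigma v\rangle\ge c_0\E|u_0|^2$, which is positive for $v\ne0$.

In general, Lemma \ref{high} at $\zeta=0$ shows that the response of $b_\te$ to constant forces is $-\sigma$ at the parameter $\te$. It remains invertible at nearby parameters, and $\Theta$ is compact.
\end{proof}

The next lemma shows that a perturbation cannot preserve the mean under all forces.

\begin{lemma}\label{dither}
Let $b=b_\te$, and let $\mathcal A$ have one of the forms
\[
\mathcal A(y,u)=b_{\te'}(y+u)-b(y),\qquad\mathcal A(y,u)=(\nabla b(y)-\zeta)u+g(y),
\]
where $\operatorname{Re}\zeta\ge0$ and $g:\R^d\to\mathbb C^d$ is continuous with polynomial growth. For $h\in\mathcal C_c^\infty(\R;\R^d)$, let $u^{L,h}$ be given by
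\begin{equation}\label{pair}
dy=(b(y)+\sigma h)\,dt+\sigma\,dB,\qquad\dot u=\mathcal A(y,u),\qquad y_{-L}=u_{-L}=0 .
\end{equation}
Suppose that $\E u_0^{L,h}\to0$ as $L\to\infty$, uniformly on every set of $h$ whose primitives $\int_{-\infty}^\cdot h$ are uniformly bounded. Then $\mathcal A(\cdot,0)=0$.
\end{lemma}

\begin{proof}
For a compactly supported probability $\mu$, put $\bar b=\int b(\cdot+v)\mu(dv)$, and define $\bar b_{\te'}$ and $\bar{\mathcal A}$ by the same average in $y$. Then $\bar b$ satisfies the first two inequalities of $(\mathbf C_w)$. If $\mu$ is a smooth density dilated by a factor $\rho$, then $|\nabla^2\bar b|\le C/\rho$. Applying $(\mathbf C_w)$ to $x$ and $x+se$, with $|e|=1$, gives
\[
\langle\nabla\bar b(x)e,e\rangle\le c_1/s^2-c_0+Cs/\rho .
\]
So $\bar b$ and $\bar b_{\te'}$ are strictly contractive for large $\rho$. Fix any $\mu$ for which both are strictly contractive.

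Fix $h$ and $L$. Choose smooth paths $w_k$, supported in $(-L,0)$ and bounded by the radius of the support of $\mu$, such that $dt\,\delta_{w_k(t)}\to dt\otimes\mu$ weakly on $[-L,0]\times\R^d$. It suffices to cycle rapidly through the atoms of discrete approximations of $\mu$. Solve \eqref{pair} with the force $h+\sigma^{-1}\dot w_k$. The pairs $(y-w_k,u)$ are bounded and equicontinuous on $[-L,0]$. Each limit point solves \eqref{pair} with $(\bar b,\bar{\mathcal A})$ in place of $(b,\mathcal A)$, and this system has a unique solution $(x,\bar u)$. By dominated convergence and the uniformity in the hypothesis, $\E\bar u_0^{L,h}\to0$ as $L\to\infty$.

By contractivity, for $h=0$ the pair $(x,\bar u)$ converges in $L^2$, as $L\to\infty$, to a stationary solution which is a function of $B$. For the second form of $\mathcal A$, this uses dominated convergence in the variation of constants formula. By the Cameron--Martin theorem, the limit $\bar u_0$ is orthogonal to the Wick exponentials of $B$ associated with all $h\in\mathcal C_c^\infty$. These $h$ are dense for $\|\cdot\|_*$, so $\bar u_0=0$ a.s. By stationarity $\bar u\equiv0$, whence $\bar{\mathcal A}(x_0,0)=0$ a.s. By Lemma \ref{contr}, applied to $\bar b$, the law of $x_0$ has full support. Hence $\bar{\mathcal A}(\cdot,0)=0$.

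The same holds for $(1-\eta)\mu+\eta\delta_0$ when $\eta>0$ is small. Subtracting the two identities gives $\mathcal A(\cdot,0)=0$.
\end{proof}

\subsection{Proof of Theorem \ref{ident}}
Enumerate the countably many functions $\Gamma_\omega$ of Proposition \ref{expansion}, for all configurations, coordinates and exponents. For such a function $\Gamma$ set
\[
\mathcal D\Gamma=\Gamma(\te',0)-\Gamma(\te,0)-\sum_{1\le|\alpha|\le J}A_\alpha\partial_a^\alpha\Gamma(\te,0),\qquad s=|\te'-\te|+|A| .
\]
We claim that for some $k_0$, whenever $|A|\le1/k_0$, one of the first $k_0$ functions satisfies $|\mathcal D\Gamma|\ge s/k_0$.

\smallskip\noindent\emph{Step 1: The claim implies the theorem.}
Let $W$ bound the exponents of these $k_0$ functions, and let $\omega_1,\dots,\omega_l$ be all exponents up to $W$. Take $M_0$ so large that their configurations, multiplied by $2^l$, lie in $\{0,\dots,M_0\}$. Fix one of these configurations with its coordinates. By Proposition \ref{expansion}, for $1\le j\le l$ the tensor in Theorem \ref{ident} has an entry equal to
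\[
\sum_{i=1}^l2^{-j\omega_i}R^{-\omega_i}\,\mathcal D\Gamma_{\omega_i}+o(R^{-W})\,s ,
\]
uniformly in $\te,\te',A$. The Vandermonde matrix $(2^{-j\omega_i})$ is invertible. So for large $R$, some entry has modulus at least $cR^{-W}s$.

\smallskip\noindent\emph{Step 2: Passing to the limit.}
Suppose the claim fails. Then there are $\te_k,\te_k'$ and $A^k\to0$ with $s_k>0$ and $\mathcal D\Gamma=o(s_k)$ for every $\Gamma$. Along a subsequence, $\te_k\to\te$ and $\te_k'\to\te'$. Put $P=P_{\te,0}$, and let $T_j$ refer to $b=b_\te$.

\emph{Case (a): $\te\ne\te'$.} Then $P'=P_{\te',0}$ has the same brackets as $P$. We let $T_j'$ refer to $b_{\te'}$.

\emph{Case (b): $\te=\te'$.} Then $s_k\to0$, and we may assume $(\te_k'-\te_k)/s_k\to v^*$ and $A^k/s_k\to A^*$, where $|v^*|+|A^*|=1$. Let $\nu(a)=\E\vp(\bar Y_0^{\te,a})$. The terms of exponent $0$ are the monomials in the mean of $\vp$. Since this mean is Lipschitz in $\te$, we obtain $\sum_\alpha A^*_\alpha\partial^\alpha(f\circ\nu)(0)=0$ for every polynomial $f$ with $\nabla f(\nu(0))=0$. Suppose $A^*_\beta\neq0$ with $|\beta|\ge2$ maximal. Take $f(o)=(\chi_\te^+(o-\nu(0)))^\beta$, where $\chi_\te^+$ is a left inverse of $\chi_\te$. Then $f\circ\nu(a)=a^\beta+O(|a|^{|\beta|+1})$, so $A_\beta^*=0$, a contradiction.

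Thus $A_\alpha^*=0$ for $|\alpha|\ge2$. Let $a_k,a^*\in\R^d$ be the parts of order one of $A^k,A^*$. By Taylor's formula, $\Gamma(\te_k',0)-\Gamma(\te_k,a_k)=o(s_k)$ for every $\Gamma$. Put $b_k=b_{\te_k}+\sigma a_k$ and $b_k'=b_{\te_k'}$. Then
\[
(b_k'-b_k)/s_k\longrightarrow g:=\partial_\te b_\te\,v^*-\sigma a^*
\]
locally uniformly, with a uniform polynomial bound. The differences of the response forms of $\vp$ under $b_k'$ and $b_k$, divided by $s_k$, are bounded on each $E_j$. Along a diagonal subsequence they converge pointwise to bounded forms. Let $Q$ be the associated series, and $Q_j$ the first $d$ coordinates of these forms. Each $\Gamma$ is a polynomial in finitely many coefficients, so $P'=P+\iota Q$ has the same brackets as $P$. We set $T_j'=T_j+\iota Q_j$.

In both cases, Lemma \ref{rigid} gives $P'=P\circ U$. The force $v\mathsf e_\zeta$ corresponds to $z_p=\zeta^pv$. Hence, as formal series in $\zeta_1,\dots,\zeta_j$,
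\begin{equation}\label{filter}
T_j'(v_1\mathsf e_{\zeta_1},\dots,v_j\mathsf e_{\zeta_j})=T_j\big(U(\zeta_1)v_1\mathsf e_{\zeta_1},\dots,U(\zeta_j)v_j\mathsf e_{\zeta_j}\big).
\end{equation}
By Lemma \ref{high}, $\det\widehat T\not\equiv0$. So $U=\widehat T^{-1}\widehat T'$ is meromorphic on a neighborhood of $\{\operatorname{Re}\zeta\ge0\}$ and holomorphic at $0$, and \eqref{filter} is an identity between meromorphic functions.

\smallskip\noindent\emph{Step 3: $U$ has no pole with $\operatorname{Re}\zeta\ge0$.}
Let $\zeta_0$ be such a pole. For some $v_1$, the function $U(\zeta)v_1$, or $V(\zeta)v_1$ in case (b), has a pole at $\zeta_0$. Let $v\neq0$ be its leading Laurent coefficient. Take $\zeta_2,\dots,\zeta_j$ small, so that the $U(\zeta_i)$ are invertible. The left side of \eqref{filter} is holomorphic at $\zeta_1=\zeta_0$. Hence $T_j(v\mathsf e_{\zeta_0},\cdot)$ vanishes on exponentials with small exponents. By \eqref{cont}, $T_{j+1}(v\mathsf e_{\zeta_0},h,\dots,h)=0$ for all $j\ge0$ and $h\in\mathcal C_c^\infty$.

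Take $\mathcal A(y,u)=(\nabla b(y)-\zeta_0)u+\sigma v$ in \eqref{pair}. Then $\E u_0^{L,h}$ is the derivative of $\E y_0$, at the force $h$, in the direction $v\mathsf e_{\zeta_0}$. By Lemma \ref{local}(iii) and \eqref{CM}, it converges as $L\to\infty$ with the uniformity required in Lemma \ref{dither}. By \eqref{tele} and \eqref{CM}, its limit is $\sum_jT_{j+1}(v\mathsf e_{\zeta_0},h,\dots,h)/j!=0$. Lemma \ref{dither} gives $\sigma v=0$, a contradiction.

\smallskip\noindent\emph{Step 4: $U=I$.}
In case (a), Step 3 also applies to $U^{-1}$, with $\te$ and $\te'$ exchanged. The relation $U(\zeta)=(U(-\zeta)^\top)^{-1}$ then extends $U$ to an entire function. By Lemma \ref{high} it tends to $I$ at infinity, so $U=I$.

In case (b), the relation $V(\zeta)=-V(-\zeta)^\top$ extends $V$ to an entire function. For $\operatorname{Re}\zeta\ge0$ we have $V(\zeta)v=\widehat T(\zeta)^{-1}Q_1(v\mathsf e_\zeta)$, which grows at most polynomially. So $V$ is a polynomial. By Lemma \ref{high},
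\[
\zeta Q_1(v\mathsf e_\zeta)=\lim_k\lim_LD^1F_k^L(v\mathsf e_\zeta),\qquad F_k^L=s_k^{-1}\,\E[b_k'(y_0')-b_k(y_0)\,|\,X],
\]
where $y'$ and $y$ have drifts $b_k'$ and $b_k$. The $F_k^L$ are bounded in $L^2$, by the polynomial bound on $(b_k'-b_k)/s_k$ and by \eqref{tele} for $f=b_k$. They depend only on negative times, and $\|e^{-\zeta|\cdot|}\|_*=C\zeta^{-\Delta}$ for $\zeta>0$. By \eqref{CM}, $\zeta Q_1(v\mathsf e_\zeta)\to0$ as $\zeta\to+\infty$. Thus $V(\zeta)\to0$ along the positive axis, and $V=0$.

\smallskip\noindent\emph{Step 5: Contradiction.}
By \eqref{filter} and \eqref{cont}, $T_j'=T_j$ on $\mathcal C_c^\infty$ for all $j\ge0$.

In case (a), \eqref{CM} shows that the limiting means under $b_\te$ and $b_{\te'}$ agree for every force $h\in\mathcal C_c^\infty$. Lemma \ref{local}(iii) provides the uniformity needed in Lemma \ref{dither}, for the first form of $\mathcal A$. We get $b_\te=b_{\te'}$, which contradicts $(\mathbf I)$.

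In case (b), let $\mathcal Q_k^{L,h}=\E[y_0'-y_0]/s_k$ under the force $h$. For fixed $L$, it tends to $\E u_0^{L,h}$ as $k\to\infty$, with $\mathcal A(y,u)=\nabla b(y)u+g(y)$. By Lemma \ref{local}(iii), $|\mathcal Q_k^{L,h}-\mathcal Q_k^{\infty,h}|\le Ce^{-cL}$, uniformly in $k$ and over forces with uniformly bounded primitives. By \eqref{CM} and dominated convergence, $\mathcal Q_k^{\infty,h}\to\sum_jQ_j(h,\dots,h)/j!=0$. Lemma \ref{dither} gives $g=0$, that is $\partial_\te b_\te\,v^*=\sigma a^*$. By $(\mathbf I)$, $v^*=0$, and then $a^*=0$. This contradicts $|v^*|+|A^*|=1$. \qed

\section{Lower bounds: proof of Theorem \ref{lower}}

Let $\mathbf P_\te$ be the law of $(Y_t)_{t\le2n}$. We use F\"ollmer's inequality, see \cite{Le}: if $W$ is a Brownian motion and $v$ is adapted, the entropy of the law of $W+\int v$ relative to that of $W$ is at most $\frac12\E\int|v|^2$. On $[0,2n]$, the fBm is a causal and causally invertible linear transform of a Brownian motion. So the inequality holds for adapted shifts of $B$, with its Cameron--Martin norm. The solution with parameter $\te$ solves the equation with parameter $\te'$ driven by $B+\int\sigma^{-1}(b_\te-b_{\te'})(Y)$. By \eqref{dual},
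\[
\mathrm{KL}(\mathbf P_\te|\mathbf P_{\te'})\le C\,\E\big\|(b_\te-b_{\te'})(Y)\mathbf 1_{[0,2n]}\big\|_*^2 .
\]
Write $b_{\te'}-b_\te=|\te'-\te|(v_0+g)$ with a constant vector $v_0$, and let $\eta^2=\sup_t\E|g(Y_t)|^2$. The regularity assumption and the moment bounds give $\E|g(Y_t)-g(Y_s)|^2\le C(\eta^2\wedge|t-s|^{2H})$. Since $\|h\|_*^2=C\iint|h_t-h_s|^2|t-s|^{-2H}ds\,dt$, we obtain
\begin{equation}\label{KL}
\mathrm{KL}(\mathbf P_\te|\mathbf P_{\te'})\le C|\te-\te'|^2\big(n\eta^{1/H}+(\eta^2+|v_0|^2)n^{2-2H}\big).
\end{equation}
Le Cam's two-point bound and Pinsker's inequality \cite[Chapter 2]{Ts} give $\mathcal R_n\ge\frac18|\te-\te'|^2(1-\sqrt{\mathrm{KL}/2})$. Taking $v_0=0$ and $|\te-\te'|=cn^{-1/2}$ proves the first assertion.

If $\te\mapsto b_\te$ is not injective, $\mathcal R_n$ is bounded below. Otherwise, if $(\mathbf I)$ fails, then $\partial_\te b_{\te_*}v\equiv v_0$ for some $\te_*$ and some unit vector $v$. Fix an interior point $\te^\circ$ and $\Lambda>0$. For large $n$, the points $\te=\te_*+n^{-1/4}(\te^\circ-\te_*)$ and $\te'=\te+\Lambda n^{-1/2}v$ lie in $\Theta$. For this pair, $g\to0$ locally uniformly with a uniform polynomial bound, so $\eta\to0$. The right side of \eqref{KL} tends to $0$. Hence $\liminf n\mathcal R_n\ge\Lambda^2/8$ for every $\Lambda$. \qed

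\appendix
\section{Proofs of Lemmas \ref{contr} and \ref{local}}

We begin with three estimates on one block. Along exact solutions with the same noise, the difference $e$ satisfies $\frac d{dt}|e|^2\le2c_1-2c_0|e|^2$. One Euler step changes $|e|^2$ into at most $(1-c_0\gamma)|e|^2+2c_1\gamma$. Together with Gronwall's lemma, this gives
\begin{align}
|\Phi_k^\pi(x,z)-\Phi_k^\pi(x',z)|&\le e^{-c_0/2}|x-x'|+C,\label{A1}\\
|\Phi_k^\pi(x,z)|&\le e^{-c_0/2}|x|+C\big(1+|z|+\osc_{[k-1,k]}X\big),\label{A2}\\
|\Phi_k^\pi(x,z)-\Phi_k^{\pi'}(x,z)|&\le d(\pi,\pi')\,\Xi_k\,(1+|x|+|z|)^r .\label{A3}
\end{align}
Here $\Xi_k$ is $X$-measurable, with moments bounded uniformly in $k,\pi,\pi'$. For $\gamma\neq\gamma'$ in \eqref{A3}, compare each scheme with the exact solution $y$. The difference is at most $C\int_{k-1}^k|y_t-y_{\gamma\lfloor t/\gamma\rfloor}|\,dt$, and $\|X_t-X_s\|_p\le C|t-s|^H$.

\begin{proof}[Proof of Lemma \ref{contr}]
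Write $\Phi=\Phi_k^\pi$. Let $\tilde x$ be the position at time $k-\tau$ of the solution started from $x$ at time $k-1$. It does not depend on $z$. Gronwall's lemma gives $|\tilde x-\tilde x'|\le e^{c_2}|x-x'|$ and
\begin{equation}\label{A4}
|\Phi(x,z)-\Phi(x',z')-(\tilde x-\tilde x')-\sigma(z-z')|\le c_2\tau e^{c_2}\big(|x-x'|+|\sigma(z-z')|\big).
\end{equation}
Taking $x=x'$ shows that $\Phi(x,\cdot)$ is a bi-Lipschitz bijection, with uniform constants. So $\mathsf P_k(x,\cdot)$ has a density at least $c\exp(-C|\cdot-\Phi(x,0)|^2)$.

By \eqref{A1}, there are $r_0$ and $\lambda_0<1$ such that $|\Phi(x,z)-\Phi(x',z)|\le\lambda_0|x-x'|$ whenever $|x-x'|\ge r_0$. For such pairs, using the same $G_k$ contracts $\rho_0$ by the factor $(1+\eta_0\lambda_0r_0)/(1+\eta_0r_0)$. If $|x-x'|\le r_0$, the two transition laws have a common mass $p_0>0$. Under a maximal coupling, the mean of $\rho_0$ is at most $1-p_0+C\eta_0$. Taking $\eta_0$ small proves the case $i=0$.

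Next let $v=\sigma^{-1}(\tilde x-\tilde x')$. By \eqref{A4} and the choice of $\tau$, $|\Phi(x,z)-\Phi(x',z+v)|\le\frac12|x-x'|$. For fixed $X$, the function $v\mapsto\E f(\Phi(x',G_k+v))$ has gradient
\[
s_0^{-2}\,\E\big[\big(f(\Phi(x',G_k+v))-f(\Phi(x',v))\big)G_k\big],
\]
of norm at most $C[f]_0$. Therefore $\Lip\mathsf P_kf\le\frac12\Lip f+C[f]_0$. Since $[f]_1=\max\{[f]_0,\Lip f/\eta_1\}$, the case $i=1$ follows with $\eta_1=4C$ and $\lambda\ge3/4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{local}]
The bounds \eqref{A2} and \eqref{multi} allow resets, as well as a different parameter in each block.

(i) Iterating \eqref{A2} and using Fernique's theorem gives $\|y_s\|_p\le C\sqrt p$. Condition on $X$ and $(G_k)_{k\le t}$. By Lemma \ref{contr}, the laws $\mu,\tilde\mu$ of $(y_k)_{k\ge t+D}$ without and with the reset satisfy
\begin{equation}\label{TV}
|\mu-\tilde\mu|(1)\le C\lambda^D(1+|y_t|).
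\end{equation}
We conclude with the inequality
\begin{equation}\label{CS}
|(\mu-\tilde\mu)(f)|^2\le|\mu-\tilde\mu|(1)\,(\mu+\tilde\mu)(f^2).
\end{equation}

(ii) We allow the $f_i$ to depend on $X$, with deterministic bounds. Clip each $f_i$ at the levels $\pm CL$, so that it is unchanged on the ball of radius $L$. The event $\max_i|y_{k_i}|>L$ has probability at most $Ce^{-cL^2}$. By \eqref{A3}, $\|y_k^\pi-y_k^{\pi'}\|_p\le Ce^{CL}d(\pi,\pi')$. H\"older's inequality shows that clipping changes $F$ by at most $Ce^{CL-cL^2}$ in $\tn\cdot_p$, which is negligible.

The clipped product is bounded by $CL^C$, and is $CL^C$-Lipschitz in each variable. Change $\pi$ into $\pi'$ one block at a time. By \eqref{multi} and \eqref{A3}, each of the $2L$ changes costs at most $CL^Cd(\pi,\pi')$ in $L^p$. Hence $\tn F_p\le CL^C$.

For the second bound we may assume $D\ge2$ and that some $k_i$ exceeds $t$. Write $f=f_-f_+$, where $f_-$ collects the factors with $k_i\le t$. Let $t'=t+\lceil D/2\rceil$ and $u^\pi(x)=\E[f_+|X,y_{t'}=x]$. By \eqref{multi}, $\Lip u^\pi\le CL^C\lambda^{D/2}$. Let $\tilde y$ be the chain with the additional reset. The change in $F$ is $Z(\pi,\pi)$, where
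\[
Z(\pi_1,\pi_2)=\E\big[f_-(y^{\pi_1})\big(u^{\pi_2}(y^{\pi_1}_{t'})-u^{\pi_2}(\tilde y^{\pi_1}_{t'})\big)\,\big|\,X\big].
\]
We may subtract $u^{\pi_2}(0)$ from $u^{\pi_2}$ and apply the first bound to each of the two terms. So in $L^p$, both $Z$ and its Lipschitz constant in $\pi_1$ are at most $CL^C\lambda^{D/2}$.

Changing one block at a time also gives $|u^{\pi_2}(x)-u^{\pi_2'}(x)|\le d(\pi_2,\pi_2')L^C\,\Xi\,(1+|x|)^r$, where $\Xi$ is $X$-measurable with bounded moments. Now \eqref{TV}, with $D/2$ in place of $D$, and \eqref{CS} bound the Lipschitz constant in $\pi_2$ by $CL^C\lambda^{D/4}$.

(iii) Lemma \ref{contr} is uniform in the path $X$. For exact solutions, \eqref{A2} and \eqref{A3} involve this path only through its oscillations, which $w$ increases by at most $2\sup|w|$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ANPS} C. Amorino, E. Nualart, F. Panloup, J. Sieber. Fast convergence rates for estimating the stationary density in SDEs driven by a fractional Brownian motion with semi-contractive drift. arXiv:2408.15904.
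\bibitem{DT} H. Dehling, M. Taqqu. The empirical process of some long-range dependent sequences with an application to $U$-statistics. \emph{Ann. Statist.} 17 (1989).
\bibitem{DS} D. Duffie, K. Singleton. Simulated moments estimation of Markov models of asset prices. \emph{Econometrica} 61 (1993).
\bibitem{Ha} M. Hairer. Ergodicity of stochastic differential equations driven by fractional Brownian motion. \emph{Ann. Probab.} 33 (2005).
\bibitem{HM1} M. Hairer, J. Mattingly. Spectral gaps in Wasserstein distances and the 2D stochastic Navier--Stokes equations. \emph{Ann. Probab.} 36 (2008).
\bibitem{HM2} M. Hairer, J. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser, 2011.
\bibitem{HH} E. M. Haress, Y. Hu. Estimation of all parameters in the fractional Ornstein--Uhlenbeck model under discrete observations. arXiv:2004.05096.
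\bibitem{HR} E. M. Haress, A. Richard. Estimation of several parameters in discretely-observed stochastic differential equations with additive fractional noise. arXiv:2306.16272.
\bibitem{HoH} H.-C. Ho, T. Hsing. On the asymptotic expansion of the empirical process of long-memory moving averages. \emph{Ann. Statist.} 24 (1996).
\bibitem{Ja} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{Le} J. Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49 (2013).
\bibitem{LNT} Y. Liu, E. Nualart, S. Tindel. LAN property for stochastic differential equations with additive fractional noise and continuous time observation. arXiv:1509.00003.
\bibitem{NT} A. Neuenkirch, S. Tindel. A least square-type procedure for parameter estimation in stochastic differential equations with additive fractional noise. arXiv:1111.1816.
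\bibitem{PTV} F. Panloup, S. Tindel, M. Varvenne. A general drift estimation procedure for stochastic differential equations with additive fractional noise. \emph{Electron. J. Stat.} 14 (2020). arXiv:1903.10769.
\bibitem{Re} O. Reiers{\o}l. Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} 18 (1950).
\bibitem{TYZ} T. Takabatake, J. Yu, C. Zhang. Optimal estimation for general Gaussian processes. arXiv:2509.04987.
\bibitem{Ts} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{ZS} G. Zames, N. Shneydor. Dither in nonlinear systems. \emph{IEEE Trans. Automat. Control} 21 (1976).
\end{thebibliography}

\end{document}
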